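# Negative steps in gradient descent: deletion, dimension, and stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the negative entries of a predetermined gradient descent schedule by zero never increases its worst case on the line. We show that this fails in every dimension $d\ge2$. There is a periodic schedule, with arbitrarily small and arbitrarily rare negative steps, whose objective gap tends to zero on every smooth convex function with a minimizer. Once its negative steps are deleted, it diverges exponentially on a strongly convex function of two variables. Inserting arbitrarily short positive steps into a convergent nonnegative schedule can have the same effect. At each horizon $N\ge4$ we also give a signed schedule that attains the silver rate in all dimensions and whose positive part has exponentially large error in dimension three. The largest factor by which deletion can increase the worst case is $\exp(\Theta(N))$ for every $d\ge2$. We do not decide whether negative steps improve the minimax value.

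## 1 Problem and results

Write $\mathcal F_d$ for the convex functions on $\mathbb R^d$ that have a 1-Lipschitz gradient and a minimizer. For real steps $h_1,h_2,\dots$, consider

$$x_i=x_{i-1}-h_i\nabla f(x_{i-1}),\qquad W_{N,d}(h)=\sup_{\substack{f\in\mathcal F_d,\ x_*\in\arg\min f\\ \|x_0-x_*\|\le1}}f(x_N)-f(x_*).$$

If $h$ is infinite, $W_{N,d}(h)$ refers to its first $N$ entries. This quantity is nondecreasing in $d$. The positive part $h_+$ has entries $\max(h_i,0)$. We put $\rho=1+\sqrt2$ and $s=\log_2\rho$.

Bell [1, Theorem 6.2] proved the deletion inequality

$$W_{N,1}(h_+)\le W_{N,1}(h)\qquad\text{for every real schedule }h. \tag{1}$$

His argument also covers separable objectives, including all convex quadratics. It shows that real and nonnegative schedules have the same scalar minimax value. He leaves that equality open for $d\ge2$ and $N\ge6$, where an extension of (1) would settle it. Such an extension is plausible, since a negative step never lowers the objective or the distance to a minimizer.

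No extension exists, even at the level of convergence. For every $\epsilon>0$, Theorem 5.2 gives a periodic schedule $h$ with

$$W_{N,d}(h)\le CN^{-p}\quad\text{for all }d,\qquad W_{N,2}(h_+)\ge c\exp(cN). \tag{2}$$

Its negative entries lie in $(-\epsilon,0)$ and fill at most a fraction $\epsilon$ of the period. It converges linearly on every strongly convex member of $\mathcal F_d$, whereas the planar function on which $h_+$ diverges is strongly convex. The positive constants $c,C,p$ depend on $\epsilon$ but not on $N$ or $d$. We do not compute them.

The same construction shows that short positive steps can be harmful. Theorem 5.3 gives a convergent nonnegative periodic schedule that diverges in the plane after steps shorter than $\epsilon$ are inserted. This too is impossible on the line.

Deletion can also destroy the optimal rate. For each $N\ge4$, Theorem 6.1 gives $h\in\mathbb R^N$ such that, with absolute constants,

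$$W_{N,d}(h)\le CN^{-s}\quad\text{for all }d,\qquad W_{N,3}(h_+)\ge c\exp(cN). \tag{3}$$

Finally, Theorem 7.1 shows that the exponential order is exact:

$$\sup_{h\in\mathbb R^N}\frac{W_{N,d}(h_+)}{W_{N,d}(h)}=\begin{cases}1,&d=1,\\ \exp(\Theta(N)),&d\ge2,\end{cases} \tag{4}$$

as $N\to\infty$, uniformly in $d\ge2$.

These statements compare a schedule with its own positive part. They rule out deletion as a proof of the minimax equality for $d\ge2$. They do not show that the equality is false.

### 1.1 Relation to known bounds

The closest result is (1), which rests on an intermediate value argument [1, Lemma 6.1]. Ye–Liu [6, Lemma D.1] transfer particular hard instances to real schedules through running maxima of the step sums. That transfer needs a support condition on the queried gradients; see [1, Lemma 4.3].

Jeong–Hong [8, Theorem 1.1] prove that every real schedule has error at least $cN^{-s}$ in unrestricted dimension. This matches the silver schedules of Altschuler–Parrilo [3], so the upper bound in (3) has the best order that can hold in all dimensions. Their theorem compares optimized schedules and does not relate $h$ to $h_+$.

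Shugart–Altschuler [9] use negative steps to make gradient descent-ascent converge on min-max problems. Here negative steps stabilize convex minimization. Planar instances that are worse than scalar ones have been found for extrapolated gradient descent [11, 12].

## 2 Interpolation and descent estimates

In Sections 2 and 3, a function means a convex function with 1-Lipschitz gradient on some Euclidean space. It need not have a minimizer. The *data* at a point $x_i$ are

$$g_i=\nabla f(x_i),\qquad y_i=x_i-g_i,\qquad \varphi_i=f(x_i)-\tfrac12\|g_i\|^2 .$$

A step of length $h$ sends $x_i$ to $y_i-(h-1)g_i$. The next lemma is the interpolation theorem of Taylor–Hendrickx–Glineur [2, Corollary 1] in these variables. We include the converse because we apply it to infinite families.

**Lemma 2.1 (Interpolation).** *A nonempty family $(y_i,g_i,\varphi_i)$ consists of data of one function if and only if*

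$$Q_{ij}:=\varphi_i-\varphi_j-\langle g_j,y_i-y_j\rangle\ge0\qquad\text{for all }i,j. \tag{5}$$

*Proof.* With $f_i=f(x_i)$, condition (5) is the case $L=1$ of the standard inequality

$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac1{2L}\|g_i-g_j\|^2. \tag{6}$$

Conversely, let $\varphi(y)=\sup_j\{\varphi_j+\langle g_j,y-y_j\rangle\}$. By (5), $\varphi(y_i)=\varphi_i$ and $g_i\in\partial\varphi(y_i)$. The Moreau envelope $f(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ is convex and 1-smooth. At $x=y_i+g_i$ the minimum is attained at $y_i$, so $f$ has the prescribed data. $\square$

By scaling, (6) characterizes the triples $(x_i,g_i,f_i)$ of convex $L$-smooth functions. Adding $Q_{ij}$ and $Q_{ji}$ gives $\langle g_i-g_j,y_i-y_j\rangle\ge0$. Hence the maps $x\mapsto y$ and $x\mapsto x-2\nabla f(x)$ are nonexpansive. The descent lemma reads

$$f(x)\le\varphi_i+\tfrac12\|x-y_i\|^2\qquad\text{for all }x. \tag{7}$$

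A *word* is a finite list $U$ of real steps. We write $U^{[k]}$ for $k$ consecutive copies of $U$, and $Ux$ for the endpoint of the trajectory from $x$. Put $C_U=\prod_{h\in U}(1+|h|)$. By induction, every iterate is within $C_U\|\nabla f(x)\|$ of $x$ and has gradient norm at most $C_U\|\nabla f(x)\|$. If $f$ has minimum $f_*$, then $\|\nabla f(x)\|^2\le2(f(x)-f_*)$. Convexity therefore gives, for every iterate $x'$,

$$f(x')-f_*\le(1+2C_U^2)\,(f(x)-f_*). \tag{8}$$

Define the descent constant of $U$ by

$$\kappa(U)=\inf\frac{f(x)-f(Ux)}{\|\nabla f(x)\|^2},$$

where the infimum runs over all dimensions, functions, and points with $\nabla f(x)\ne0$. It is finite and continuous in the entries of $U$. Indeed, changing the entries by at most $\delta\le1$ moves $Ux$ by $O_U(\delta)\|\nabla f(x)\|$, and so changes $f(Ux)$ by $O_U(\delta)\|\nabla f(x)\|^2$.

**Lemma 2.2 (Repetition).** *Suppose $\kappa=\kappa(U)>0$, and put $p=(1+2C_U/\kappa)^{-1}$. If $f(x)-f(u)\le\|x-u\|^2$, then*

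$$f(U^{[k]}x)-f(u)\le(\kappa k)^{-p}\|x-u\|^2\qquad(k\ge1).$$

*Proof.* Let $\Delta_j$, $D_j$, and $G_j$ be the value of $f-f(u)$, the distance to $u$, and the gradient norm at $U^{[j]}x$. The $\Delta_j$ are nonincreasing, so we may assume $\Delta_0,\dots,\Delta_k>0$. Rescale so that $D_0=1$; then $\Delta_0\le1$.

We have $\kappa G_j^2\le\Delta_j-\Delta_{j+1}$ and $\Delta_j\le G_jD_j$. Thus

$$G_j\le\frac{D_j}{\kappa}\,\frac{\Delta_j-\Delta_{j+1}}{\Delta_j}\le\frac{D_j}\kappa\log\frac{\Delta_j}{\Delta_{j+1}}.$$

With $\eta=C_U/\kappa$, it follows that $D_{j+1}\le D_j+C_UG_j\le D_j(\Delta_j/\Delta_{j+1})^\eta$. Hence $D_j\le\Delta_j^{-\eta}$ and

$$\Delta_j-\Delta_{j+1}\ge\kappa\Delta_j^2/D_j^2\ge\kappa\Delta_j^{2+2\eta}.$$

Convexity of $t^{-1-2\eta}$ gives $\Delta_{j+1}^{-1-2\eta}-\Delta_j^{-1-2\eta}\ge\kappa$. Sum over $j<k$. $\square$

**Lemma 2.3 (Absorbing a long step).** *If $\kappa(U)>0$ and $T\ge2$, then $\kappa\big((T,U^{[k]})\big)\ge1/4$ for all sufficiently large $k$.*

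*Proof.* Let $(y,g,\varphi)$ be the data at $x$, and put $x'=x-Tg$. Convexity and (7) give $\varphi-\frac12\|g\|^2\le f(y)\le\varphi$. Since $\|x'-y\|=(T-1)\|g\|\ge\|g\|$, (7) also gives $f(x')-f(y)\le\|x'-y\|^2$. Lemma 2.2 with $u=y$ yields

$$f(U^{[k]}x')\le f(x)-\tfrac12\|g\|^2+(\kappa(U) k)^{-p}(T-1)^2\|g\|^2.\qquad\square$$

## 3 Five steps after a long run

Fix $\tau\in\{0,\frac12\}$. For small $r>0$ let

$$b=2+(1+\tau)r+O(r^2). \tag{9}$$

Section 4 specifies $b$ exactly. We compare the words

$$w=\big(2+r,\ 2-r,\ b,\ (\tau-\tfrac12)r,\ 1+r\big),\qquad \hat w=\big(2+r,\ 2-r,\ b,\ \tau r,\ 1+r\big). \tag{10}$$

For $\tau=0$, the word $w$ has one negative entry and $\hat w=w_+$. For $\tau=\frac12$, the word $\hat w$ replaces a zero of $w$ by a short positive step.

The mechanism is as follows. After many steps of length two, a trajectory that has not converged nearly alternates between two points, normalized to $\pm e$. The first step of either word passes $e$ by $r$. This lets the function tilt its gradient and create a transverse displacement of size $r$. To keep all of that displacement, the iterate must later return to the level of $e$ without passing it. Under $\hat w$ it can do so. Under $w$ it passes that level by $r/2$, and convexity forces a loss.

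### 3.1 The local loss

Call a function *pinned* if, for some unit vector $e$, its data at $\pm e$ are $(y,g,\varphi)=(0,\pm e,0)$. For a word $U$, let $R(U)$ be the supremum of $f(U(-e))$ over pinned functions in all dimensions. This number is finite. It is nonnegative because $\frac12\|x\|^2$ is pinned. At any point of a pinned function, (5) gives

$$|\langle e,y_i\rangle|\le\varphi_i\le\langle g_i,y_i\rangle. \tag{11}$$

In particular $f\ge0$. By (7), also $f(x)\le\frac12\|x\|^2$.

**Lemma 3.1 (Local loss).** *The word $w$ in (10) satisfies $\limsup_{r\downarrow0}R(w)/r^2\le17/18$.*

*Proof.* Let $x_1,x_2,x_3,x_4$ be the iterates after one, two, four, and five steps. The first four iterates are within $O(r)$ of $e,-e,e,e$, uniformly over pinned functions. Nonexpansiveness of $x\mapsto y$ lets us write

$$y_1=rp_1,\qquad y_2=-rp_2,\qquad y_3=rp_3$$

with uniformly bounded vectors $p_i$. Put $u=e-2p_1-2p_2$ and $q=u-p_3$. The updates give, successively,

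$$\begin{aligned}
g_1&=e+r(e-p_1),\\
x_2&=-e+2rp_1+O(r^2),& g_2&=-e+r(2p_1+p_2)+O(r^2),\\
x_3&=e+r(u+e/2)+O(r^2),& g_3&=e+r(q+e/2)+O(r^2),\\
x_4&=r(p_3-e)+O(r^2).
\end{aligned}$$

In the third line we used (9) and the fact that the fourth step uses a gradient $e+O(r)$. Since $f(x_4)\le\frac12\|x_4\|^2$, it suffices to bound $J=\|p_3-e\|^2$ by $17/9$ in the limit.

Take any sequence of instances with $r\to0$. After applying isometries and passing to a subsequence, the vectors $e,p_1,p_2,p_3$ converge in $\mathbb R^4$. For the limiting vectors put $t_i=\langle e,p_i\rangle$ and

$$D_1=\langle e-p_1,p_1\rangle,\qquad D_2=-\langle2p_1+p_2,p_2\rangle,\qquad D_3=\langle q+e/2,p_3\rangle .$$

By (11), $\langle g_i-e,y_i\rangle\ge0$ and $\langle g_i+e,y_i\rangle\ge0$. The leading terms of these inequalities show that $D_1,D_2,D_3,t_2,t_3\ge0$.

We need one inequality linking the two visits near $e$. From (5) and (11),

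$$\langle g_1,y_1\rangle\ge\varphi_1\ge\varphi_3+\langle g_3,y_1-y_3\rangle\ge\langle e,y_3\rangle+\langle g_3,y_1-y_3\rangle .$$

Equivalently, $\langle g_1-e,y_1\rangle+\langle g_3-e,y_3\rangle\ge\langle g_3-e,y_1\rangle$. In the limit,

$$D_1+D_3\ge\langle q,p_1\rangle+t_1/2. \tag{12}$$

Expanding squares gives

$$1-\|u\|^2=4(D_1+D_2+t_2),\qquad \|u\|^2=\|q\|^2+2D_3-t_3+\|p_3\|^2 .$$

Since $J=1-2t_3+\|p_3\|^2$, we obtain

$$2-J=\|q\|^2+4(D_1+D_2+t_2)+2D_3+t_3. \tag{13}$$

The $e$-component of $u=q+p_3$ gives $t_1=(1-\langle q,e\rangle-t_3)/2-t_2$. Also $D_1\ge0$ means $\|p_1-e/2\|\le1/2$, so $\|p_1-e/4\|\le3/4$. Substitution in (12) yields

$$D_1+D_3+\frac{t_2}2+\frac{t_3}4\ge\frac14+\langle q,p_1-e/4\rangle\ge\frac14-\frac34\|q\| .$$

Compare this with (13):

$$2-J\ge\|q\|^2+\max\Big\{0,\ \frac12-\frac32\|q\|\Big\}\ge\frac19 .$$

The middle expression is smallest at $\|q\|=1/3$. $\square$

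### 3.2 Reduction to pinned functions

Let $x_0,\dots,x_M$ be iterates with step two, and put $m=\min_{0\le t\le M}\varphi_t$. Let $(y,g,\varphi)$ be the data at any point. Since $x_t=y_t+g_t$ and a step of length two sends it to $y_t-g_t$,

$$\|x_t-y\|^2-\|x_t-2g_t-y\|^2=4\langle g_t,y_t-y\rangle\ge4(\varphi_t-\varphi).$$

Consequently

$$\sum_{t=j}^M(\varphi_t-\varphi)\le\tfrac14\|x_j-y\|^2\quad(0\le j\le M),\qquad m\le\varphi+\frac{\|x_0-y\|^2}{4M}. \tag{14}$$

**Lemma 3.2 (Long runs).** *Fix a word $U$ and $\delta>0$. For all sufficiently large $M$, every function and every $x_0$ satisfy*

$$f(Ux_M)\le m+R(U)\|g_0\|^2+\delta\,(f(x_0)-m). \tag{15}$$

*Proof.* We have $f(x_0)-m\ge\frac12\|g_0\|^2$. If the left side vanishes, the trajectory is constant and (15) holds. Otherwise normalize $m=0$ and $f(x_0)=1$, so that $\|g_0\|^2\le2$.

Put $v_t=g_t+g_{t+1}=y_t-y_{t+1}$. Inequality (5) gives

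$$\|g_{t+1}\|\le\|g_t\|,\qquad f(x_t)-f(x_{t+1})\ge\tfrac12\|v_t\|^2,\qquad|\varphi_{t+1}-\varphi_t|\le\sqrt2\,\|v_t\| .$$

The vector $2v_t$ is the displacement over two consecutive steps of length two. By nonexpansiveness, its norm is nonincreasing in $t$. As $f(x_t)\ge m=0$, we get $\|v_t\|^2\le2/(t+1)$ for $t<M$.

Next we show that $\varphi_M$ is small. Choose $j$ with $\varphi_j=0$. Applying (14) to the data at $x_j$ gives $\sum_{t\ge j}\varphi_t\le1/2$. Thus, for $1\le\ell\le M$, one of the last $\ell$ indices has $\varphi_t\le1/(2\ell)$: either $j$ is among them or we can average. Therefore

$$0\le\varphi_M\le\frac1{2\ell}+\frac{2\ell}{\sqrt{M-\ell+1}} .$$

With $\ell=\lfloor M^{1/4}\rfloor$, this tends to zero uniformly over all instances.

Suppose (15) fails along a sequence $M\to\infty$. Translate each instance so that $y_M=0$. Consider its data at $x_{M-1}$, at $x_M$, and at the later iterates generated by $U$. These data are bounded, and their vectors span a space of dimension at most two more than the length of $U$. After applying isometries and passing to a subsequence, they converge.

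The limit obeys (5) and the update equations, so Lemma 2.1 realizes it as a trajectory of a function. Its first two points have data $(0,Ae,0)$ and $(0,-Ae,0)$, where $\|e\|=1$ and $0\le A\le\liminf\|g_0\|$. If $A>0$, rescaling makes the function pinned, and the terminal value is at most $R(U)A^2$. If $A=0$, the trajectory is constant with value zero. In both cases, the failure of (15) requires a terminal value of at least $R(U)A^2+\delta$, a contradiction. $\square$

### 3.3 A descent word

The estimate for the step $\sqrt2$ used below is a form of the one-step silver inequality [3]. Compare the $s$-composable inequality of Grimmer–Shu–Wang [4, Definition 3].

**Proposition 3.3 (Descent over one period).** *If $B\ge2$ and $R(U)\le1/2$, then*

$$\liminf_{M\to\infty}\ \kappa\big((1+B,\ \sqrt2,\ 2^{[M]},\ U)\big)\ge\frac12-\frac{R(U)B^2}{\rho^2}.$$

*Proof.* Let $(y,g,\varphi)$ be the data at the initial point $x$. Normalize $\varphi=0$ and $\|g\|=1$, so $f(x)=1/2$. Call the next two iterates $x_a=y-Bg$ and $x_0=x_a-\sqrt2g_a$.

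Put $X=x_a-y_0=\sqrt2g_a+g_0$. Since $y_a-y_0=(\sqrt2-1)g_a+g_0$, expansion gives

$$\|X\|^2=\rho^2\|g_0\|^2+2\rho(Q_{a0}+Q_{0a}).$$

By (5), $\langle g_0,y_0-y\rangle\ge\varphi_0$ and $\langle g_a,y_0-y\rangle\ge\varphi_0-Q_{0a}$. As $\rho>\sqrt2$,

$$B^2=\|x_a-y\|^2\ge\|X\|^2+2\langle X,y_0-y\rangle\ge\rho^2\|g_0\|^2+2\rho\varphi_0 . \tag{16}$$

We also have $\|g_a\|\le2+B\le2B$, so $\|x_0-y\|\le4B$. Thus (7) and (14) give $f(x_0)\le8B^2$ and $m\le4B^2/M$.

Fix $0<\delta\le1/2$ and write $R=R(U)$. For large $M$, combine (15), (16), and $\varphi_0\ge m$:

$$f(Ux_M)\le\Big(1-\delta-\frac{2R}\rho\Big)m+\frac{RB^2}{\rho^2}+8\delta B^2\le\frac{4B^2}M+\frac{RB^2}{\rho^2}+8\delta B^2 .$$

The last step uses that the coefficient of $m$ lies in $[0,1]$. Let $M\to\infty$ and then $\delta\to0$. $\square$

## 4 A planar cycle

For a convex polygon $K$ containing the origin, put

$$f_K(x)=\max_{g\in K}\big\{\langle g,x\rangle-\tfrac12\|g\|^2\big\}.$$

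This function belongs to $\mathcal F_2$ and has minimum $f_K(0)=0$. Its gradient is the projection onto $K$. Thus $g\in K$ is the gradient at $x$ exactly when $g$ maximizes $\langle\,\cdot\,,x-g\rangle$ over $K$. Functions of this kind realize prescribed trajectories in [1, 5, 7]. Goujaud–Taylor–Dieuleveut [10] use projections onto polygons to construct heavy-ball cycles.

**Lemma 4.1 (Planar cycle).** *For all sufficiently small $r$ there are a number $b$ satisfying (9), a polygon $K$, and a point $z=(-r,-r)+O(r^2)$ in the interior of $K$ with the following properties. Put $e=(1,0)$ and $B=\rho/\|z\|$. Then $\pm e\in K$, and on $f_K$*

$$\hat w(-e)=z,\qquad(1+B,\sqrt2)\,z=-e .$$

*All gradients along these trajectories are nonzero, and the last step of $\hat w$ uses the gradient $e$.*

*Proof.* Begin with

$$g_1=(1+r/2,\ r/2),\qquad K_0=\operatorname{conv}\{e,\ -e,\ g_1,\ (0,-2r)\}.$$

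We follow $\hat w$ from $-e$ on $f_{K_0}$.

The first iterate is $x_1=(1+r,0)$. The residual $x_1-g_1$ is a positive multiple of $(1,-1)$, and $g_1$ maximizes this direction over $K_0$. Hence $g_1$ is the gradient at $x_1$, and

$$x_2=(-1+r+r^2/2,\ -r+r^2/2).$$

The edge from $-e$ to $(0,-2r)$ has outer normal $(-2r,-1)$. We can write

$$x_2=-e+t\,(1,-2r)+t'(-2r,-1),\qquad t,t'=r+O(r^2).$$

The gradient at $x_2$ is therefore $g_2=(-1+t,-2rt)$.

Define $b$ by requiring the first coordinate of $x_2-bg_2$ to equal $1+\tau r+3r^2$. Then

$$b=\frac{2+(\tau-1)r+O(r^2)}{1-r+O(r^2)},$$

which proves (9). The second coordinate is $-\zeta$, where $\zeta=r+O(r^2)$.

A point $e+(\xi,-\zeta)$ projects to $e$ whenever $2r\zeta\le\xi\le\zeta$. For small $r$ this holds for both $\xi=\tau r+3r^2$ and $\xi=3r^2$. The last two steps therefore use the gradient $e$, and they end at

$$z=(-r+3r^2,\ -\zeta).$$

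This point is interior to the triangle with vertices $\pm e$ and $(0,-2r)$.

To close the trajectory, put

$$n=-z/\|z\|,\qquad g_a=(\rho n+e)/\sqrt2,\qquad K=\operatorname{conv}(K_0\cup\{g_a\}).$$

As $r\to0$, we have $n\to(1,1)/\sqrt2$ and $g_a\to(\rho/2+1/\sqrt2,\ \rho/2)$.

The new vertex leaves the preceding projections unchanged. Their residual directions tend to $(1,-1)$, $(0,-1)$, $(\tau,-1)$, and $(0,-1)$, and their gradients tend to $e,-e,e,e$. The inner products of $g_a$ minus these gradients with these directions tend to

$$\frac1{\sqrt2}-1,\qquad-\frac\rho2,\qquad\tau\Big(\frac1{\sqrt2}-1\Big)-(1-\tau)\frac\rho2,\qquad-\frac\rho2 .$$

All four limits are negative.

The step $1+B$ sends $z$ to $\rho n$. There the residual $y_a=\rho n-g_a$ equals $(n-e)/\sqrt2$, and

$$\langle g_a,y_a\rangle=\langle-e,y_a\rangle=\frac{1-\langle n,e\rangle}{\sqrt2}.$$

This value has a positive limit. The inner products of the other three vertices with $y_a$ have nonpositive limits. Hence $g_a$ is the gradient at $\rho n$, and the step $\sqrt2$ ends at $\rho n-\sqrt2g_a=-e$. $\square$

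From now on $b$ is the number in Lemma 4.1. We can already disprove the extension of (1), using steps close to the interval $[0,2]$.

**Corollary 4.2 (One negative step).** *Let $\tau=0$. For all sufficiently small $r$ and then all sufficiently large even $M$, the schedule $h=(2^{[M]},w)$ satisfies*

$$W_{M+5,d}(h)\le\tfrac{19}{20}\,W_{M+5,2}(h_+)\qquad\text{for every }d .$$

*Proof.* On $f_K$, an even number of steps of length two returns $-e$ to itself. Thus $W_{M+5,2}(h_+)\ge f_K(z)=r^2+O(r^3)$.

For any instance with minimum zero and initial distance at most one, $\|g_0\|\le1$ and $f(x_0)\le1/2$. Also $0\le m\le1/(4M)$ by (5) and (14). Lemma 3.2 gives $\limsup_{M\to\infty}\sup_dW_{M+5,d}(h)\le R(w)$. Apply Lemma 3.1 and $17/18<19/20$. $\square$

## 5 Periodic schedules

We first make the planar objective strongly convex. We then place copies of its cycle at geometrically increasing scales in one function.

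**Proposition 5.1 (Cycles at all scales).** *Let $\tau\in\{0,\frac12\}$ and $\epsilon>0$. There are $a\in(0,\epsilon)$ and two words $P,\hat P$ of the same length, at least $1/\epsilon$, with the following properties.*

1. *The words differ in one position. There $(P,\hat P)$ has entries $(-a,0)$ if $\tau=0$, and $(0,a)$ if $\tau=\frac12$. All other entries are positive.*
2. *$\kappa(P)>0$.*
3. *There are a strongly convex $F\in\mathcal F_2$ with minimum $F(0)=0$ and smoothness constant below one, a point $z$ with $0<\|z\|<1$, and numbers $\Lambda>1$ and $\lambda\in(0,1)$, such that $\hat Pz=z$ and $\nabla F(z)=\lambda z$. At each point $x$ of this cycle and for every integer $j\ge0$,*

$$\nabla F\big((-\Lambda)^jx\big)=(-\Lambda)^j\nabla F(x),\qquad F\big((-\Lambda)^jx\big)=\Lambda^{2j}F(x). \tag{17}$$

*Proof.* Take $K,z,B$ from Lemma 4.1. Lemma 3.1 gives

$$\limsup_{r\downarrow0}\frac{R(w)B^2}{\rho^2}=\limsup_{r\downarrow0}\frac{R(w)}{\|z\|^2}\le\frac{17}{36}<\frac12 .$$

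Fix a sufficiently small $r<\epsilon$. By Proposition 3.3 there is an even $M\ge1/\epsilon$ for which

$$P_0=(1+B,\ \sqrt2,\ 2^{[M]},\ w)$$

has $\kappa(P_0)>0$. Let $\hat P_0$ be the same word with $\hat w$ in place of $w$. On $f_K$ it returns $z$ to itself.

For small $\mu>0$, consider $f_K+\frac\mu2\|\cdot\|^2$. Start at $-Bz$ and apply $\sqrt2$, then $2^{[M]}$, and then the first four steps of $\hat w$. As $\mu\to0$, this trajectory converges to the one on $f_K$, and its last gradient tends to $e$. Since $e$ is not parallel to $z$, a step of length $1+r+o(1)$ lands at a multiple $z_\mu=(1+o(1))z$. This point is interior to $K$, so its gradient is $(1+\mu)z_\mu$. A step of length $1+B+o(1)$ then returns exactly to $-Bz$.

Make these two changes in both $P_0$ and $\hat P_0$, and multiply all entries by $1+3\mu$. Call the results $P$ and $\hat P$. For small $\mu$, property 1 holds with $a=(1+3\mu)r/2$, and property 2 holds by continuity of $\kappa$. Fix such a $\mu$, small enough that $\nabla f_K$ is nonzero at every point of the new cycle.

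Let $(x_i,g_i,f_i)$ be the finitely many points of that cycle, with the gradients and values of $f_K$. These triples and $(0,0,0)$ satisfy (6) with $L=1$. With $L=1+\mu$, both inequalities between $(x_i,g_i,f_i)$ and $(0,0,0)$ are strict, because $g_i\ne0$. By finiteness there is $\Lambda>1$ such that they remain valid when $(0,0,0)$ is replaced by any triple $(tx_k,tg_k,t^2f_k)$ with $|t|\le1/\Lambda$.

Inequality (6) is homogeneous of degree two under this scaling. Therefore it holds, with $L=1+\mu$, throughout the family

$$\big\{\big((-\Lambda)^jx_i,\ (-\Lambda)^jg_i,\ \Lambda^{2j}f_i\big):j\ge0\big\}\cup\{(0,0,0)\}.$$

Let $\tilde f$ be a convex $(1+\mu)$-smooth interpolant on $\mathbb R^2$, and set

$$F=\frac{\tilde f+\frac\mu2\|\cdot\|^2}{1+3\mu}.$$

The denominator cancels the scaling of the steps. Property 3 follows with $z_\mu$ in place of $z$ and $\lambda=(1+\mu)/(1+3\mu)$. $\square$

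The cycles in Proposition 5.1 are exact, so the word $\hat P$ can be repeated any number of times at each scale. This allows us to choose the number of repetitions after $\Lambda$.

**Theorem 5.2 (Divergence after deletion).** *For every $\epsilon>0$ there is a periodic schedule $h$ whose nonpositive entries all equal one number in $(-\epsilon,0)$ and fill at most a fraction $\epsilon$ of its period, and there are constants $c,C,p>0$, such that:*

1. *$W_{N,d}(h)\le CN^{-p}$ for all $N,d\ge1$.*
2. *If $f\in\mathcal F_d$ is $\sigma$-strongly convex, each period of $h$ multiplies the objective gap by at most $1-\sigma/2$.*
3. *For one strongly convex $F\in\mathcal F_2$ and one initial point within distance one of its minimizer, the iterates of $h_+$ satisfy $F(x_N)-\min F\ge c\exp(cN)$ for all $N$.*

*Proof.* Apply Proposition 5.1 with $\tau=0$, and put $T=(1+\Lambda)/\lambda>2$. By Lemma 2.3 there is $k$ such that

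$$H=(T,\ P^{[k]})$$

has $\kappa(H)\ge1/4$. Let $h$ repeat $H$.

Lemma 2.2, with $u$ a minimizer, proves the first assertion at the ends of periods. Inequality (8) extends it to all $N$. The second assertion follows from $\kappa(H)\ge1/4$ and $\|\nabla f\|^2\ge2\sigma(f-f_*)$.

The schedule $h_+$ repeats $(T,\hat P^{[k]})$. Run it on $F$ from $z$. The step $T$ sends $(-\Lambda)^{j-1}z$ to $(-\Lambda)^jz$. By (17), each copy of $\hat P$ then returns this point to itself. Every iterate in the $j$th period is thus $(-\Lambda)^j$ times a point of the original cycle. Its value is at least $\Lambda^{2j}$ times the minimum of $F$ on that cycle, which is positive. $\square$

**Theorem 5.3 (Divergence after insertion).** *For every $\epsilon>0$ there is a nonnegative periodic schedule $h$ that satisfies assertions 1 and 2 of Theorem 5.2 and has the following property. Its zeros fill at most a fraction $\epsilon$ of the period, and replacing them by one number $a\in(0,\epsilon)$ gives a schedule that diverges as in assertion 3.*

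*Proof.* Repeat the preceding proof with $\tau=\frac12$. $\square$

On the line, inserting a step $a\in[0,1]$ never increases the worst case. This follows from the argument of [1, Lemma 6.1]. Let $\Phi$ be the map formed by the earlier steps. The point $\Phi(x_0)-af'(\Phi(x_0))$ lies between $\Phi(x_*)=x_*$ and $\Phi(x_0)$. It therefore equals $\Phi(x_0')$ for some $x_0'$ between $x_*$ and $x_0$.

## 6 Schedules with the silver rate

We use the following result of Altschuler–Parrilo [3]. For $n=2^j-1$, the silver schedule has $n$ positive steps with sum $S=(n+1)^s-1$, and its worst case is at most $(n+1)^{-s}$ in every dimension. We place it before the periodic schedule. The hard instance passes through this prefix along a third coordinate.

**Theorem 6.1 (Optimal rate and exponential error).** *There are absolute constants $c,C>0$ such that, for every $N\ge4$, some $h\in\mathbb R^N$ satisfies (3).*

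*Proof.* Fix $H,F,z$ from the proof of Theorem 5.2, with $\epsilon=1$. Choose $n$ so that $n+1$ is a power of two in $(N/4,N/2]$. Let $h$ consist of the silver schedule of length $n$, then the steps $(1+A,2)$, and then copies of $H$, truncated at length $N$. The positive constant $A$ is chosen below and does not depend on $N$.

By (8), the two added steps and the final partial copy of $H$ multiply the gap by at most a constant. Complete copies of $H$ do not increase it. This proves the upper bound.

For the lower bound, put $\psi_i=\langle g_i,y_i\rangle-\varphi_i$. Condition (5) becomes

$$\langle g_j,y_i\rangle\le\varphi_i+\psi_j . \tag{18}$$

Embed the plane in $\mathbb R^3$, with unit normal $\omega$. Besides the minimizer $(0,0,0)$, prescribe three groups of data.

- **Ray.** At $t\omega$, for $t\ge1$, take $g=\omega$, $y=(t-1)\omega$, $\varphi=t-1$, and $\psi=0$.
- **Transfer.** At $-A\omega$ take $g=-(A\omega+z)/2$, $y=(z-A\omega)/2$, and $\varphi=\psi=(A^2-\|z\|^2)/8$.
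- **Plane.** Take the data of $F$ on all the scaled cycles in (17).

For $A\ge\|z\|$, all $\varphi_i$ and $\psi_i$ are nonnegative. Inequality (18) holds within each group. Between the ray and either other group, its left side is nonpositive.

It remains to compare the transfer point with the plane. We need

$$\frac{A^2-\|z\|^2}8\ge\sup_i\max\big\{\tfrac12\langle g_i,z\rangle-\psi_i,\ -\tfrac12\langle z,y_i\rangle-\varphi_i\big\},$$

where $i$ runs over the planar data. The smoothness constant of $F$ is below one, so (6) at the minimizer gives $\varphi_i,\psi_i>0$ on the original cycle. At scale $j$ these numbers are multiplied by $\Lambda^{2j}$, while the inner products are $O(\Lambda^j)$. The supremum is therefore finite, and a large fixed $A$ suffices.

Lemma 2.1 gives a function in $\mathcal F_3$ with these data. Start $h_+$ at $(1+S)\omega$. The silver steps move along the ray to $\omega$. The next two steps reach $-A\omega$ and then $z$. The remaining steps, at least $N/2-1$ in number, follow the divergent trajectory of Theorem 5.2. Rescaling the initial distance to one divides the terminal value by $(1+S)^2\le N^{2s}$. This proves the lower bound after decreasing $c$. $\square$

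## 7 The size of the deletion ratio

**Theorem 7.1 (Exponential order).** *For every $h\in\mathbb R^N$ and every $d\ge1$,*

$$W_{N,d}(h_+)\le\exp(3N+1)\,W_{N,1}(h).$$

*Consequently (4) holds.*

*Proof.* Put $b_i=\max(h_i,0)$ and $\beta_i=\max(1,b_i-1)$. Cocoercivity gives

$$\|x-b_i\nabla f(x)-x_*\|^2\le\|x-x_*\|^2+(b_i^2-2b_i)\|\nabla f(x)\|^2\le\beta_i^2\|x-x_*\|^2 .$$

Hence $W_{N,d}(h_+)\le\frac12\prod_i\beta_i^2$.

For $0\le\lambda\le1$, the scalar quadratic of curvature $\lambda$ gives $W_{N,1}(h)\ge\frac\lambda2\prod_i(1-\lambda b_i)^2$. Average the logarithm of this bound over $\lambda\in[0,1]$. For $b_i>0$,

$$\int_0^1\log|1-\lambda b_i|\,d\lambda=\Big(1-\frac1{b_i}\Big)\log|b_i-1|-1\ge\log\beta_i-\frac32,$$

with the product read as zero at $b_i=1$. To check the inequality, note that the product is nonnegative for $b_i\le1$. For $1<b_i\le2$ use $t\log t\ge-1/2$, and for $b_i>2$ use $\log(b_i-1)\le b_i/2$. The lower bound also holds for $b_i=0$.

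Since $\int_0^1\log\lambda\,d\lambda=-1$, we obtain $W_{N,1}(h)\ge\frac12\exp(-3N-1)\prod_i\beta_i^2$. This proves the inequality.

For $d\ge2$, Theorem 5.2 supplies the exponential lower bound in (4). For $d=1$, the ratio is at most one by (1), with equality for nonnegative schedules. $\square$

## 8 Open questions

The minimax question of [1] remains open for $d\ge2$ and $N\ge6$. In our example, the negative step can be traded for a slightly longer preceding step, as the two values of $\tau$ in (10) show. A strict minimax advantage would need a negative step that admits no such exchange. A proof of equality by modifying arbitrary schedules would have to do more than set their negative entries to zero.

Our counterexamples use a long run of steps of length two. We do not know the shortest horizon at which the deletion inequality fails. We also do not know whether dimension three in (3) can be lowered to two.
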